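# A Short Proof of Claus's Lipschitz Gradient Theorem for Risk-Neutral Bi-level Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an optimistic bi-level linear program whose lower-level right-hand side is random and whose upper-level outcome is finite for some choice of the parameters. Claus proved that, if the distribution has a bounded density and a bounded support, the expected outcome has a Lipschitz continuous gradient on the interior of the set of decisions that keep the lower level feasible. We give a short proof that relies only on linear programming duality. The outcome is a difference of two maxima of linear functions, and the maximizing function can change only if the random vector falls into a thin slab. No analysis of base matrices or regions of strong stability is needed, and differentiability comes from the same estimate as the Lipschitz bound.

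**Keywords** Bi-level stochastic linear programming · Risk-neutral model · Lipschitz gradients · Differences of convex functions

**Mathematics Subject Classification** 90C15 · 91A65

## 1 Introduction

We consider bi-level linear programs in which the leader decides first, the right-hand side of the lower level is then drawn at random, and the follower responds with full information. Assume that the leader's outcome is finite somewhere, and restrict attention to the interior of the set of decisions that keep the lower level feasible. Burtscheidt, Claus and Dempe [1] showed that the expected outcome is continuously differentiable there if the distribution has a density and a finite first moment. Claus [2, Theorem 3.1] proved that the gradient is Lipschitz continuous if the density and the support are bounded, and deduced a second-order sufficient optimality condition. The purpose of this note is to give a simpler proof of his theorem.

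The proof in [2], the only one we are aware of, starts from the differentiability theorem and the gradient formula of [1]. That formula involves the regions of strong stability of the lower-level base matrices, which need not be convex. These regions are decomposed into polyhedral cones, the closures of their interiors are identified, two set-valued aggregation mappings are compared, and the volume swept out by a moving boundary is estimated. We replace this with two short steps. First, linear programming duality, applied twice, writes the outcome as a difference of two maxima of linear functions. Second, a single two-sided inequality shows both that the expectation of such a maximum is differentiable and that its gradient is Lipschitz continuous. No result of [1] or [2] is used.

Both steps have precedents. The first is a form of exact penalization, which goes back to Mangasarian and Meyer [3] for linear programs and to Ye and Zhu [10] for linear lower-level problems. Finiteness of a set of dual vertices is used for this purpose in [4, Theorem 4.1], and continuous piecewise linear functions are known to be differences of convex ones [5]. The second step concerns the convex case, that is, two-stage stochastic programming, where Lipschitz gradients are a classical topic (cf. [6, 8, 9]). The closing volume bound is of the same kind as the one in [2, Lemma 6.2]. Our contribution is the reduction of the bi-level theorem to the convex case, which removes the geometric part of the argument.

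Section 2 fixes the notation, and Sect. 3 states the theorem along with a more general estimate. The two steps are carried out in Sects. 4 and 5 and combined in Sect. 6. Section 7 contains concluding remarks.

## 2 Model and Notation

Let $A\in\mathbb R^{s\times m}$, $T\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$ and $d,q\in\mathbb R^m$. For a decision $x\in\mathbb R^n$ and a parameter $z\in\mathbb R^s$, the follower's optimal responses and the leader's optimistic outcome are

$$
\Psi(x,z):=\operatorname*{Argmin}_y\{d^\top y: Ay\le Tx+z\},\qquad
f(x,z):=c^\top x+\inf\{q^\top y: y\in\Psi(x,z)\}.
$$

We write $\operatorname{dom}f$ for the set on which $f$ is finite. Let $Z$ be a random vector in $\mathbb R^s$ with distribution $\mu_Z$, and set

$$
F:=\{(x,z):\exists y: Ay\le Tx+z\},\qquad
F_Z:=\{x:(x,z)\in F\ \ \forall z\in\operatorname{supp}\mu_Z\}.
$$

The objective function of the risk-neutral model is

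$$
Q_{\mathbb E}(x):=\int_{\operatorname{supp}\mu_Z}f(x,z)\,\mu_Z(dz),\qquad x\in F_Z.
$$

Vectors carry the Euclidean norm and matrices the induced operator norm. The probability that $Z$ lies in a slab of width $\delta\ge0$ is at most

$$
\theta(\delta):=\sup\big\{\mathbb P[\beta\le e^\top Z\le\beta+\delta]:\ \|e\|=1,\ \beta\in\mathbb R\big\}.
$$

The function $\theta$ is nondecreasing and bounded by $1$. For a nonempty finite set $P$ of vectors, we put

$$
g_P(t):=\max_{a\in P}a^\top t,\qquad C_P:=\sum_{a,b\in P}\|a-b\|.
$$

The only result we quote is linear programming duality in the following form (cf. [7, Chapters 7 and 8]):

**Theorem 2.1** *Let $M\in\mathbb R^{k\times m}$ and $p\in\mathbb R^m$ be such that $\inf\{p^\top y: My\le w\}$ is finite for some $w\in\mathbb R^k$. Then the set $E$ of vertices of $\{u: M^\top u=p,\ u\le0\}$ is nonempty and finite. For every $w$ for which $My\le w$ is solvable, the infimum is attained and equals $g_E(w)$.*

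Note that $E$ does not depend on $w$. The dual feasible set has vertices because it is nonempty and lies in an orthant.

## 3 Main Result

We shall prove [2, Theorem 3.1] under its original assumptions:

**Theorem 3.1** *Suppose that $\operatorname{dom}f\neq\emptyset$ and that $\mu_Z$ has a bounded support and a bounded Lebesgue density. Then $Q_{\mathbb E}$ is differentiable on $\operatorname{int}F_Z$, and $\nabla Q_{\mathbb E}$ is Lipschitz continuous on this set.*

The distribution enters the argument only through $\theta$, so the same proof gives a more general estimate:

**Theorem 3.2** *Suppose that $\operatorname{dom}f\ne\emptyset$, $\mathbb E\|Z\|<\infty$ and $\theta(\delta)\to0$ as $\delta\downarrow0$. Then $Q_{\mathbb E}$ is real valued on $F_Z$ and differentiable on $\operatorname{int}F_Z$. Moreover, there is a constant $C$, depending only on $A$, $d$ and $q$, such that*

$$
\|\nabla Q_{\mathbb E}(x)-\nabla Q_{\mathbb E}(x')\|\le C\,\|T\|\;\theta\big(\|T\|\,\|x-x'\|\big)\qquad\forall x,x'\in\operatorname{int}F_Z. \tag{1}
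$$

The following consequences are not needed for Theorem 3.1. Part (b) contains the continuous differentiability established in [1] and, without a bound on the density, the estimate of [2, Theorem 3.2].

**Corollary 3.1** *Suppose that $\operatorname{dom}f\ne\emptyset$ and $\mathbb E\|Z\|<\infty$.*

*(a) If the random variables $e^\top Z$ with $\|e\|=1$ have densities with a common bound, then $\nabla Q_{\mathbb E}$ exists and is Lipschitz continuous on $\operatorname{int}F_Z$. This applies to every nondegenerate normal distribution.*

*(b) If $\mu_Z$ has a Lebesgue density, then $\nabla Q_{\mathbb E}$ exists on $\operatorname{int}F_Z$, and for every $\epsilon>0$ there is $L(\epsilon)>0$ such that*

$$
\|\nabla Q_{\mathbb E}(x)-\nabla Q_{\mathbb E}(x')\|\le L(\epsilon)\|x-x'\|+\epsilon\qquad\forall x,x'\in\operatorname{int}F_Z.
$$

## 4 On the Structure of the Leader's Outcome

We first remove the bi-level structure from the problem.

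**Proposition 4.1** *If $\operatorname{dom}f\ne\emptyset$, there are nonempty finite sets $P,N\subset\mathbb R^s$, depending only on $A$, $d$ and $q$, such that*

$$
f(x,z)=c^\top x+g_P(Tx+z)-g_N(Tx+z)\qquad\forall(x,z)\in F. \tag{2}
$$

*Proof* Write $t=Tx+z$. At a point of $\operatorname{dom}f$, the follower's problem has an optimal solution. By Theorem 2.1, there is a finite set $U\subset\mathbb R^s$ such that, for every $(x,z)\in F$, this problem is solvable with optimal value $g_U(t)$. Hence, on $F$,

$$
f(x,z)-c^\top x=\inf\{q^\top y:\ Ay\le t,\ d^\top y\le g_U(t)\}.
$$

This is a linear program with a fixed matrix and right-hand side $(t,g_U(t))$. It is feasible for every $(x,z)\in F$, and its value is finite on $\operatorname{dom}f$. A second application of Theorem 2.1 gives a finite set $V\subset\mathbb R^s\times\mathbb R$ such that, on $F$,

$$
f(x,z)-c^\top x=\max_{(v,r)\in V}\big(v^\top t+r\,g_U(t)\big).
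$$

Set $\kappa:=\max_{(v,r)\in V}|r|$ and add $\kappa g_U(t)$ to both sides. Since $\kappa+r\ge0$ for all $(v,r)\in V$, we obtain

$$
f(x,z)-c^\top x+\kappa\,g_U(t)=\max_{(v,r)\in V}\ \max_{u\in U}\ \big(v+(\kappa+r)u\big)^\top t.
$$

This is (2) with $P:=\{v+(\kappa+r)u:(v,r)\in V,\ u\in U\}$ and $N:=\kappa U$. □

**Remark 4.1** The proof also applies to lower-level constraints $Ay\le W(Tx+z)$ with a fixed matrix $W$, because $g_P(Wt)=g_{W^\top P}(t)$. The results of Sect. 3 therefore cover the standard form $\hat A\hat y=Tx+z$, $\hat y\ge0$ of [2, Remark 2.1] as well, with $C$ depending on $\hat A$ and the two objective vectors.

## 5 Properties of Expected Maxima

By (2), it suffices to study the expectation of a single function $g_P$.

**Proposition 5.1** *Let $P\subset\mathbb R^s$ be nonempty and finite, and suppose that $\mathbb E\|Z\|<\infty$ and $\theta(\delta)\to0$ as $\delta\downarrow0$. Then $G_P(t):=\mathbb E[g_P(t+Z)]$ is real valued and differentiable on $\mathbb R^s$, and*

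$$
\|\nabla G_P(t+h)-\nabla G_P(t)\|\le C_P\,\theta(\|h\|)\qquad\forall t,h\in\mathbb R^s.
$$

*Proof* The function $G_P$ is finite because $g_P$ is Lipschitz continuous. Enumerate $P$, and let $\sigma(t)$ be the first $a\in P$ with $a^\top t=g_P(t)$. The mapping $\sigma$ is Borel measurable, as each of its level sets is described by finitely many strict or weak linear inequalities. Put $\gamma(t):=\mathbb E[\sigma(t+Z)]$.

Fix $t$ and $h$. On the event $\Omega_{ab}$ that $\sigma(t+Z)=a$ and $\sigma(t+h+Z)=b$, the maximality of $a$ and $b$ gives

$$
a^\top h\ \le\ g_P(t+h+Z)-g_P(t+Z)\ \le\ b^\top h. \tag{3}
$$

The middle term equals $b^\top h-(a-b)^\top(t+Z)$, so (3) implies

$$
0\le(a-b)^\top(t+Z)\le(b-a)^\top h\le\|a-b\|\,\|h\|.
$$

For $a\ne b$, this confines $Z$ to a fixed slab of width $\|h\|$. Thus $\mathbb P[\Omega_{ab}]\le\theta(\|h\|)$, and

$$
\|\gamma(t+h)-\gamma(t)\|\le\sum_{a\ne b}\|a-b\|\,\mathbb P[\Omega_{ab}]\le C_P\,\theta(\|h\|). \tag{4}
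$$

Taking expectations in (3) yields $\gamma(t)^\top h\le G_P(t+h)-G_P(t)\le\gamma(t+h)^\top h$. By (4),

$$
0\le G_P(t+h)-G_P(t)-\gamma(t)^\top h\le C_P\,\theta(\|h\|)\,\|h\|=o(\|h\|).
$$

Hence $\nabla G_P=\gamma$, and (4) is the asserted estimate. □

## 6 Proof of the Main Result

*Proof of Theorem 3.2* For $x\in F_Z$, the identity (2) holds at every $z\in\operatorname{supp}\mu_Z$. Integration gives

$$
Q_{\mathbb E}(x)=c^\top x+G_P(Tx)-G_N(Tx).
$$

By Proposition 5.1, the right-hand side is differentiable on $\mathbb R^n$ with gradient $c+T^\top(\nabla G_P-\nabla G_N)(Tx)$, and (1) holds with $C:=C_P+C_N$. □

*Proof of Theorem 3.1* Let $\alpha$ bound the density, and let $D$ be the diameter of $\operatorname{supp}\mu_Z$. Given a slab of width $\delta$, choose orthonormal coordinates whose first axis is normal to it. The part of the support inside the slab then lies in a box with side lengths $\delta,D,\dots,D$. Consequently,

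$$
\theta(\delta)\le\alpha D^{s-1}\delta.
$$

As $Z$ is almost surely bounded, Theorem 3.2 applies and shows that $\nabla Q_{\mathbb E}$ exists on $\operatorname{int}F_Z$ and is Lipschitz continuous there with constant $C\alpha D^{s-1}\|T\|^2$. □

*Proof of Corollary 3.1* (a) If $\alpha$ is the common bound, then $\theta(\delta)\le\alpha\delta$, and Theorem 3.2 applies. For a normal distribution whose covariance matrix has smallest eigenvalue $\lambda>0$, one can take $\alpha=(2\pi\lambda)^{-1/2}$.

(b) Let $\rho$ be the density, and set $K_k:=\{z:\|z\|\le k,\ \rho(z)\le k\}$. Applying the box estimate to $K_k$ gives

$$
\theta(\delta)\le k(2k)^{s-1}\delta+\mu_Z[\mathbb R^s\setminus K_k].
$$

The last term vanishes as $k\to\infty$, so $\theta(\delta)\to0$ as $\delta\downarrow0$, and Theorem 3.2 applies. Choose $\eta>0$ with $C\|T\|\,\theta(\|T\|\eta)\le\epsilon$. The right-hand side of (1) is at most $\epsilon$ if $\|x-x'\|\le\eta$. Otherwise, it is at most $C\|T\|\,\|x-x'\|/\eta$, since $\theta\le1$. We may thus take $L(\epsilon):=1+C\|T\|/\eta$. □

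## 7 Conclusions

If the leader's outcome is finite somewhere, it is, up to a linear term, a difference of two maxima of linear functions of the lower-level right-hand side. This reduces the smoothness of its expectation to a bound on the probability of a slab, and such a bound is immediate when the density and the support are bounded. The description of the regions of strong stability in [2] remains of interest in its own right, but neither the Lipschitz gradient theorem nor the second-order condition derived from it requires that description.
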